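\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cond}[thm]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Kres}{K_{\mathrm{res}}}
\newcommand{\Krefl}{K_{\mathrm{refl}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sgn}{sgn}

\title{Diffusions with resetting boundaries:\\ a short proof of the verification theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Nikitin's verification theorem for the pathwise ergodic control of a diffusion on a bounded interval, with one resetting endpoint and the other either resetting or reflecting. The theorem concerns a compact control space and measurable coefficients that are continuous in the control and satisfy integrability conditions of Engelbert--Schmidt type. It says that a $W^{2,1}$ solution of the Hamilton--Jacobi--Bellman equation determines the almost sure optimal value and an optimal stationary Markov control.

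The original proof solves several auxiliary nonlinear boundary value problems by shooting and estimates moments of the times between resets. We replace these steps by one explicit test function, a small $C^1$ perturbation of a parabola. The hypotheses and conclusions are unchanged.
\end{abstract}

\section{Introduction}

Long-run average control of a diffusion that jumps from the endpoints of an interval goes back at least to Mandl \cite{M64}. In physics, related problems are studied under the name of first-passage resetting \cite{DRR20}. In the pathwise formulation, the average reward is to be optimal almost surely and not only in the mean. For this formulation see \cite{DDT00,ABG12,A16}, and \cite{JZ06} for impulse control in one dimension.

Nikitin \cite[Th.~4]{N26} recently proved a pathwise verification theorem for diffusions with resetting boundaries on a bounded interval. His integrability assumptions put no upper bound on the diffusion coefficient $\sigma$. It\^o's formula reduces the theorem to showing that two martingale terms are $o(T)$. The difficulty is to prove that the quadratic variation $\int_0^T\sigma^2\,\dd t$ and the number of resets $N(T)$ are $O(T)$ almost surely under every control.

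The proof in \cite{N26}, the only earlier one we know at this generality, treats the two quantities separately. For the quadratic variation it uses the law of the iterated logarithm and a Lyapunov function \cite[Lemma~8]{N26}. That function comes from an existence theorem for the Hamilton--Jacobi--Bellman (HJB) equation \cite[Th.~7]{N26}, proved by shooting, and from a further shooting argument when both endpoints reset. For the number of resets \cite[Lemma~3]{N26} it solves two more nonlinear boundary value problems and bounds the first two conditional moments of the times between resets.

Our contribution is to remove all of these auxiliary equations and moment bounds. Two observations make this possible. First, a Lyapunov function whose boundary inequalities are \emph{strict} counts the resets as well, so one estimate bounds both quantities. Second, strict inequalities survive small $C^1$ perturbations. We can therefore start from a parabola and lower its second derivative on the small set where the coefficients are large. Dominated convergence shows that the perturbation is small.

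The It\^o decomposition, the idea of bounding the quadratic variation by a Lyapunov function, and the construction of the optimal process by concatenation are retained from \cite{N26}. Combining a Lyapunov function with the martingale strong law is also standard when $\sigma$ is bounded; see the proof of \cite[Th.~3.1]{A16}. Test functions with a strictly signed boundary term are a classical tool for bounding the local time of a reflected diffusion; cf.~\cite{SV71}.

Section~\ref{s:pre} lists the textbook results that we use, and Section~\ref{s:model} describes the model. The theorem and its one lemma are stated in Section~\ref{s:main} and proved in Section~\ref{s:proofs}.

\section{Preliminaries}\label{s:pre}

We write $W^{2,1}[A,B]$ for the $C^1$ functions on a bounded interval $[A,B]$ whose derivative is absolutely continuous, and always fix a finite Borel version of the second derivative. Besides Tanaka's formula and L\'evy's characterization of Brownian motion, we use the following facts.

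\begin{enumerate}
\item[(I)] \emph{Occupation times and It\^o's formula} \cite[Ch.~VI.1]{RY99}. Let $X$ be a continuous semimartingale with values in $[A,B]$. Almost surely, for every $T$, its local times $L^x(T)$ are bounded in $x$, and
$\int_0^T g(X)\,\dd[X]=\int_A^B g(x)L^x(T)\,\dd x$ for all Borel $g\ge0$. It\^o's formula for $\varphi(X)$ holds in its usual form for every $\varphi\in W^{2,1}[A,B]$.

\item[(II)] \emph{Strong laws} \cite[Th.~2.18]{HH80}, \cite[Ch.~V.1]{RY99}. Uniformly bounded martingale differences satisfy $\xi_1+\dots+\xi_n=o(n)$ a.s. A continuous local martingale $M$ converges a.s.\ on $\{[M](\infty)<\infty\}$ and satisfies $M(T)=o([M](T))$ a.s.\ on the complement.

\item[(III)] \emph{Measurable maximum} \cite[Th.~18.19]{AB06}. Let $U$ be a compact metric space, and let $G:[A,B]\times U\to\R$ be Borel in $x$ and continuous in $\eta$. Then $\max_\eta G(x,\eta)$ is Borel in $x$ and equals $G(x,\eta^*(x))$ for some Borel map $\eta^*$.

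\item[(IV)] \emph{The Engelbert--Schmidt theorem} \cite[Th.~5.5.15]{KS91}. Let $b$ and $s>0$ be Borel functions on $\R$ with $(1+|b|)/s^2$ locally integrable. For every initial law, the equation $\dd X=b(X)\,\dd t+s(X)\,\dd W$ has a weak solution up to its explosion time.
\end{enumerate}

\section{Controlled diffusions with resetting boundaries}\label{s:model}

The model is that of \cite{N26}. Let $-\infty<A\le0<B<\infty$. Split $\{A,B\}$ into a nonempty set $\Kres$ of resetting points and a set $\Krefl$ of reflecting points. The state space is $\cX:=(A,B)\cup\Krefl$, and it contains the starting point $0$. Put $r(A):=1$ and $r(B):=-1$. Each $E\in\Kres$ carries a probability law $\nu_E$ on $\cX$ and a penalty $P_E\in\R$. The control space $U$ is a compact metric space. The drift $\mu$, the diffusion coefficient $\sigma>0$ and the reward $f$ are real Borel functions on $[A,B]\times U$.

A control is a measurable adapted $U$-valued process $u$, together with its filtered probability space and an $(\cF_t)$-Brownian motion $W$. The controlled process $Z$ is adapted, takes values in $\cX$, starts at $0$, and between resets obeys
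\begin{equation}\label{e:Z}
\dd Z(t)=\mu(Z(t),u(t))\,\dd t+\sigma(Z(t),u(t))\,\dd W(t)+\sum_{E\in\Krefl}r(E)\,\dd\ell^E(t).
\end{equation}
Here $\ell^E$ is continuous and non-decreasing, starts at $0$, and grows only when $Z=E$. The resets are given by $T_0:=0$ and
\[
T_n:=\inf\{t>T_{n-1}: Z(t-)\in\Kres\},\qquad E_n:=Z(T_n-),\qquad Z(T_n)=\gamma_n(E_n),
\]
the last two relations applying when $T_n<\infty$. The variables $\gamma_n(E)\sim\nu_E$ are independent of each other and of $W$, and $\gamma_n(E)$ is independent of the pre-reset $\sigma$-field $\cF_{T_n-}$. It is understood that $\int_0^T(|\mu|+\sigma^2)(Z,u)\,\dd t<\infty$ for $T<T_\infty:=\lim_n T_n$; see also Remark~\ref{r:expl}.

\subsection{The optimization problem}

We write $u\in\cD$ if such a process $Z$ exists and $T_\infty=\infty$ a.s. Let $N(T)$ be the number of resets in $[0,T]$, and let $q(E,T)$ count those triggered at $E\in\Kres$. The net reward and the objective functional are
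\[
R(T):=\int_0^T f(Z(t),u(t))\,\dd t-\sum_{E\in\Kres}P_E\,q(E,T),
\qquad
J(u):=\limsup_{T\to\infty}\frac{R(T)}{T}.
\]
The aim is to maximize $J(u)$ over $\cD$ in the almost sure sense.

\section{Main result for controlled diffusions on a bounded interval}\label{s:main}

\subsection{Standing assumptions}

We work under \cite[Condition~2]{N26}.

\begin{cond}\label{c:main}
For each $x$, the maps $\mu(x,\cdot)$, $\sigma(x,\cdot)$, $f(x,\cdot)$ are continuous. There are positive Borel functions $\Lambda,F,\varsigma$ with $\Lambda,F,1/\varsigma\in L_1[A,B]$ such that, for a.e.\ $x$ and all $\eta\in U$,
\[
|\mu(x,\eta)|\le\Lambda(x)\sigma^2(x,\eta),\qquad
|f(x,\eta)|\le F(x)\sigma^2(x,\eta),\qquad
\sigma^2(x,\eta)\ge\varsigma(x).
\]
\end{cond}

Applied between resets, the occupation formula in (I) has two consequences for $u\in\cD$. The integral in $R(T)$ converges absolutely, because $|f|\le F\sigma^2$. Also, because $\sigma>0$, the process $Z$ a.s.\ spends zero time in any given Lebesgue null set. Relations that hold for a.e.\ $x$ may therefore be integrated along its path.

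\subsection{Optimal controls and the Hamilton--Jacobi--Bellman equation}

For $\varphi\in W^{2,1}[A,B]$, define the generator and the boundary operator by
\begin{align*}
\cL\varphi(x,\eta)&:=\tfrac12\sigma^2(x,\eta)\varphi''(x)+\mu(x,\eta)\varphi'(x),\\
\cB\varphi(E)&:=
\begin{cases}
\int_{\cX}\varphi\,\dd\nu_E-\varphi(E), & E\in\Kres,\\
r(E)\varphi'(E), & E\in\Krefl.
\end{cases}
\end{align*}
In this notation the HJB equation of \cite{N26} reads
\begin{equation}\label{e:HJB}
\begin{cases}
\sup\limits_{\eta\in U}\,(\cL V+f)(x,\eta)=\alpha & \text{for a.e. }x\in(A,B),\\
\cB V(E)=P_E, & E\in\Kres,\\
\cB V(E)=0, & E\in\Krefl.
\end{cases}
\end{equation}

\begin{thm}[{Nikitin \cite[Th.~4]{N26}}]\label{t:main}
Let Condition~\ref{c:main} hold, and let $\alpha\in\R$ and $V\in W^{2,1}[A,B]$ solve \eqref{e:HJB}.
\begin{enumerate}
\item[(a)] Every $u\in\cD$ satisfies $J(u)\le\alpha$ a.s.
\item[(b)] There is a Borel map $\eta^*:[A,B]\to U$ with
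\[
\eta^*(x)\in\argmax_{\eta\in U}\,(\cL V+f)(x,\eta)\quad\text{for a.e. }x.
\]
\item[(c)] For any such map there is a control $u^*\in\cD$ such that $u^*(t)=\eta^*(Z(t))$ for all $t\ge0$ and
\[
J(u^*)=\lim_{T\to\infty}\frac{R(T)}{T}=\alpha\quad\text{a.s.}
\]
\end{enumerate}
\end{thm}

The proof needs one lemma, a version of \cite[Lemma~8]{N26} with strict boundary inequalities.

\begin{lem}\label{l:H}
Under Condition~\ref{c:main}, there are $H\in W^{2,1}[A,B]$ and $\Gamma>0$ such that
\[
\cB H(A)\le-1,\qquad \cB H(B)\le-1,\qquad
(\cL H+\sigma^2)(x,\eta)\le\Gamma\quad\text{for a.e. $x$ and all $\eta$}.
\]
\end{lem}

\section{Proofs of the results}\label{s:proofs}

\subsection{Proof of Theorem~\ref{t:main}}

{\bf It\^o decomposition.}
Fix $u\in\cD$. Integrands are evaluated along $(Z(t),u(t))$, and asymptotic relations hold a.s.\ as $T\to\infty$. For $E\in\Krefl$, put $q(E,T):=\ell^E(T)$.

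Let $\varphi\in W^{2,1}[A,B]$. Applying (I) between resets and adding the jumps gives
\begin{equation}\label{e:Ito}
\varphi(Z(T))-\varphi(0)=\int_0^T\cL\varphi\,\dd t+\sum_{E\in\{A,B\}}\cB\varphi(E)\,q(E,T)+M(T)+\sum_{n=1}^{N(T)}\xi_n,
\end{equation}
where
\[
M(T):=\int_0^T\varphi'\sigma\,\dd W,\qquad
\xi_n:=1_{\{T_n<\infty\}}\Big(\varphi(\gamma_n(E_n))-\int_{\cX}\varphi\,\dd\nu_{E_n}\Big).
\]

\medskip\noindent
{\bf Martingale estimates.}
We compare the last two terms of \eqref{e:Ito} with the clock
\[
C(T):=T+\int_0^T\sigma^2\,\dd t+N(T),
\]
which tends to infinity. The variables $T_n,E_n,\xi_1,\dots,\xi_{n-1}$ are $\cF_{T_n-}$-measurable, and each $\gamma_n(E)$ is independent of $\cF_{T_n-}$. So the $\xi_n$ are martingale differences, bounded by $2\|\varphi\|_\infty$. Since $N(T)\le C(T)$ and $[M](T)\le\|\varphi'\|_\infty^2C(T)$, both terms are $o(C(T))$ by (II). The left-hand side of \eqref{e:Ito} is bounded, so
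\begin{equation}\label{e:key}
\int_0^T\cL\varphi\,\dd t+\sum_{E\in\{A,B\}}\cB\varphi(E)\,q(E,T)=o(C(T)).
\end{equation}

Take $\varphi=H$ from Lemma~\ref{l:H}. The left-hand side of \eqref{e:key} is then at most
\[
\Gamma T-\int_0^T\sigma^2\,\dd t-N(T)=(1+\Gamma)T-C(T).
\]
Hence
\begin{equation}\label{e:clock}
(1+o(1))\,C(T)\le(1+\Gamma)T,
\end{equation}
and the right-hand side of \eqref{e:key} is $o(T)$ for every $\varphi$.

Now take $\varphi=V$. By the boundary conditions in \eqref{e:HJB}, the sum in \eqref{e:key} is the total penalty paid up to time $T$. Thus
\begin{equation}\label{e:R}
R(T)=\int_0^T(\cL V+f)\,\dd t+o(T).
\end{equation}
The integrand is at most $\alpha$ for a.e.\ $t$, which proves (a). Part (b) is (III) with $G=\cL V+f$. If $u(t)=\eta^*(Z(t))$, the integrand in \eqref{e:R} equals $\alpha$ for a.e.\ $t$, so $R(T)/T\to\alpha$. For (c) it only remains to show that $\cD$ contains such a control.

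\medskip\noindent
{\bf Construction of the optimal control.}
We spell out the concatenation indicated in \cite{N26}. Put $b(x):=\mu(x,\eta^*(x))$ and $s(x):=\sigma(x,\eta^*(x))$. Then $(1+|b|)/s^2\le1/\varsigma+\Lambda$ a.e., so this function is integrable. By a \emph{block} we mean a weak solution $X$ of \eqref{e:Z} with coefficients $b,s$, together with its driving and reflection processes, run until the time $\zeta\in(0,\infty]$ at which it first reaches $\Kres$.

A block exists for every initial law on $\cX$. If $\Krefl=\varnothing$, extend $b$ by $0$ and $s$ by $1$ outside $[A,B]$ and use (IV). If $\Krefl=\{E\}$, use (IV) in the same way on $[A-B,B-A]$ to solve
\[
\dd Y=r(E)\sgn(Y)\,b(X)\,\dd t+s(X)\,\dd\beta,\qquad X:=E+r(E)|Y|,
\]
where $\beta$ is a Brownian motion, $\sgn0:=-1$, and $Y(0)\ge0$ gives $X(0)$ the required law. By Tanaka's formula, $X$ is a block. Its driving Brownian motion is $\int r(E)\sgn(Y)\,\dd\beta$, and $\ell^E$ is the local time of $Y$ at $0$.

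Take independent blocks: one of index $0$ started at $0$, and, for each index $n\ge1$ and each $E\in\Kres$, a block $(n,E)$ with initial law $\nu_E$. Denote the starting point and lifetime of the latter by $\gamma_n(E)$ and $\zeta_n(E)$. Run block $0$, and at the $n$-th arrival in $\Kres$ continue with block $(n,E_n)$. This defines $Z$, and adding up the increments of the driving and reflection processes defines $W$ and $\ell^E$. The variables $\min_E\zeta_n(E)$ are positive and i.i.d., so
\[
T_\infty\ge\sum_{n\ge1}\min_{E\in\Kres}\zeta_n(E)=\infty\quad\text{a.s.}
\]

Let $(\cF_t)$ be the augmented filtration generated by the concatenated processes. The $\sigma$-field $\cF_{T_n-}$ depends only on blocks of index less than $n$, so it is independent of $\gamma_n(E)$. Conditionally on those blocks and on all the starting points, $T_n$ and $E_n$ are fixed, and block $(n,E_n)$ is still driven by a Brownian motion. Hence $W$ is a continuous local martingale with $[W](t)=t$, even after all the starting points are added to $\cF_0$. By L\'evy's theorem, $W$ is an $(\cF_t)$-Brownian motion independent of the $\gamma_n(E)$. Therefore $u^*:=\eta^*(Z)$ belongs to $\cD$. \hfill$\square$

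\subsection{Proof of Lemma~\ref{l:H}}

If both endpoints reset, let $c$ be the midpoint of $[A,B]$. Otherwise take any $c\in(A,B)$ strictly closer to the reflecting endpoint than to the resetting one. Put $h(x):=(x-c)^2$. For $E\in\Kres$ we have $h<h(E)$ on $\cX$, and for $E\in\Krefl$ we have $r(E)h'(E)<0$. Thus
\begin{equation}\label{e:open}
\cB h(A)<0,\qquad \cB h(B)<0,\qquad \|h'\|_\infty<2(B-A).
\end{equation}
The function $\Sigma(x):=\max_{\eta\in U}\sigma^2(x,\eta)$ is finite and Borel. Define
\[
g:=4+4(B-A)\Lambda,\qquad g_n:=g\,1_{\{g\Sigma>n\}},\qquad
H_n(x):=h(x)-\int_A^x(x-y)\,g_n(y)\,\dd y.
\]
By dominated convergence, $g_n\to0$ in $L_1[A,B]$, so $H_n\to h$ in $C^1[A,B]$. Fix $n\ge1$ so large that $H_n$ also satisfies the three inequalities \eqref{e:open}. Since $H_n''=2-g_n$, for a.e.\ $x$ and all $\eta$ we have
\[
\cL H_n+\sigma^2\le\frac{\sigma^2}{2}\big(2-g_n+4(B-A)\Lambda+2\big)
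=\frac{\sigma^2}{2}\,g\,1_{\{g\Sigma\le n\}}\le\frac n2 .
\]
Choose $\lambda\ge1$ such that $\lambda\,\cB H_n\le-1$ at both endpoints, and set $H:=\lambda H_n$ and $\Gamma:=\lambda n/2$. \hfill$\square$

\begin{rem}\label{r:expl}\normalfont
The same argument shows that the two finiteness requirements of Section~\ref{s:model} are automatic under Condition~\ref{c:main}. We use that the continuous part of (II), being a consequence of the time change to Brownian motion, also holds for a local martingale on a stochastic interval $[0,\tau)$ as $T\uparrow\tau$.

Suppose that $I(T):=\int_0^T(|\mu|+\sigma^2)\,\dd t$ is known to be finite only for $T<T_n$. Adding $2\Lambda$ to $g$ above gives $\cL H+|\mu|+\sigma^2\le\Gamma$. Then \eqref{e:Ito} yields $I(T)\le\Gamma T+M(T)+O(1)$ for $T<T_n$, with $[M]\le\|H'\|_\infty^2I$. By (II), $I(T_n)$ is a.s.\ finite on $\{T_n<\infty\}$.

Next, drop the assumption $T_\infty=\infty$. We still have $C(T)\to\infty$ as $T\uparrow T_\infty$, so \eqref{e:key} and \eqref{e:clock} hold in this limit. This forces $T_\infty=\infty$ and $\liminf_n T_n/n\ge1/(1+\Gamma)$ a.s., which recovers \cite[Lemma~3]{N26}.
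\end{rem}

\end{document}
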